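\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\Dia}{\Diamond}
\newcommand{\bdia}{\blacklozenge}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\cls}{\mathcal{C}}
\newcommand{\SPO}{\mathrm{SPO}}
\newcommand{\USPO}{\mathrm{USPO}}
\newcommand{\PO}{\mathrm{PO}}
\newcommand{\STO}{\mathrm{STO}}
\newcommand{\TO}{\mathrm{TO}}
\newcommand{\Hor}{\mathit{Hor}}
\newcommand{\Ver}{\mathit{Ver}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\st}{\mathsf{t}}

\title{Undecidable Pure Axioms with Few Nominals\\ for Ordered Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

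\begin{document}

\maketitle

\begin{abstract}
Hybrid logic is decidable over strict partial orders, unbounded strict partial orders, partial orders, strict total orders, and total orders. For each of these classes, we determine how many distinct nominals an additional pure axiom needs in order to make satisfiability undecidable. The answer is one for the first two classes and two for partial orders, while no pure axiom has this effect on the last two. Our one-nominal axiom is valid on all finite strict partial orders and all strict total orders, and it does not change the nominal-free fragment of the logic. Nevertheless, the orders that validate it have no effective tableau calculus that is sound, complete, and terminating.
\end{abstract}

{\small
\begin{description}
\item[Keywords:] Hybrid logic, pure axiom, tableau calculus, undecidability, tiling, partial order.
\end{description}
}

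\section{Introduction}

\subsection{Background and Results}

How much can a single name say about an order? In hybrid logic, the names of worlds are called \emph{nominals}, and a formula without propositional variables is called \emph{pure}. Many conditions on orders are expressed by pure axioms with just one nominal: irreflexivity by $j \to \neg\Dia j$, transitivity by $\Dia\Dia j \to \Dia j$, and density by $\Dia j \to \Dia\Dia j$.

Bolander and Blackburn \cite{BB} asked what general termination results can be expected when tableau rules for pure axioms are combined with transitivity. Nishimura \cite{Nis} gave terminating calculi for five classes of orders, whose logics go back to Blackburn \cite{Bla}. In those calculi, the loop check records the instances of a one-nominal axiom only for the nominals of the root formula. Violations at the unnamed worlds are repaired afterwards by bulldozing. This raises the question whether every one-nominal axiom can be added to these calculi, and if so, how many nominals can be allowed.

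We answer the corresponding decidability question for all five classes. The table gives the least number of distinct nominals in a pure axiom such that satisfiability is undecidable over the frames of the class that validate it.

\begin{center}
\begin{tabular}{lcl}
Class & Least number & \\ \hline
strict partial orders & $1$ & Theorem \ref{thm:spo} \\
unbounded strict partial orders & $1$ & Theorem \ref{thm:uspo} \\
partial orders & $2$ & Theorem \ref{thm:po} \\
strict total orders & no such axiom & Theorem \ref{thm:to} \\
total orders & no such axiom & Theorem \ref{thm:to}
\end{tabular}
\end{center}

The main construction is a single axiom $\alpha$ for the first two rows. It has one nominal and no satisfaction operator. It is valid on every finite strict partial order and every strict total order, and it leaves the nominal-free fragment unchanged. Yet satisfiability over its frames is $\Pi^0_1$-complete, already for inputs with two nominals.

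The difficulty is that such an axiom sees very little. In an unbounded order, all worlds satisfy the same formulas without variables and nominals, so an axiom in one nominal $j$ can only inspect the intervals that end at $j$. We therefore let the input formula place infinite chains at prescribed finite distances below a named world. The axiom can read these distances from the worlds just above the named one. We use this to force two infinite axes, one above the other, and we store a tiling in the lengths of the chains between them.

\subsection{Related Works}

Undecidable pure extensions are known when the relation need not be transitive. Every universal first-order frame condition can be written as a pure axiom with one nominal per variable. Hemaspaandra and Schnoor \cite{HS} found such a condition with an undecidable modal logic, and Michaliszyn, Otop, and Kiero\'nski \cite{MOK} found one with three variables; see \cite{Mic} for recent developments. Over transitive frames, in contrast, every universal condition gives a decidable modal logic \cite{MO}.

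Undecidable transitive modal logics are also known \cite[Chapter 16]{CZ}. The closest result is the undecidable Sahlqvist logic above $\mathbf{S4}$ of Chagrov and Zakharyaschev \cite{CZ95}. These logics have axioms with propositional variables, and they are undecidable before nominals are added. Bezhanishvili and ten Cate \cite{BtC} studied when decidability and other properties pass from a modal logic to its hybrid extension. Mundhenk et al.\ \cite{MSSW} obtained undecidability over transitive frames for richer hybrid languages with the binder $\downarrow$. We know of no earlier undecidable extension of the logic of strict partial orders by a pure axiom with one nominal.

Several of our tools are borrowed. Recognizing worlds by their distance from an end point is a standard device in the constructions of \cite[Chapter 16]{CZ}, and counting modulo $3$ is usual in tiling reductions. Section \ref{sec:po} uses the Rieger--Nishimura ladder (see \cite{CZ}). Lemma \ref{lem:poone} adapts the idea from \cite{Nis} of instantiating an axiom at the named worlds and unfolding the others into chains.

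\subsection{Organization of the Paper}

Section \ref{sec:pre} fixes the semantics and the tiling problem. Section \ref{sec:spo} constructs $\alpha$ and treats strict partial orders. Sections \ref{sec:uspo}, \ref{sec:po}, and \ref{sec:to} deal with unbounded strict partial orders, partial orders, and total orders. Section \ref{sec:end} lists the remaining questions.

\section{Preliminaries}
\label{sec:pre}

\subsection{Hybrid Logic and Pure Axioms}

\begin{definition}
\emph{Formulas} are given by
\[
\varphi ::= \top \mid p \mid i \mid \neg\varphi \mid \varphi\land\varphi \mid \Dia\varphi \mid @_i\varphi,
\]
where $p$ is a propositional variable and $i$ is a nominal. The other connectives and $\Box$ are abbreviations. A \emph{model} is a frame $(W,R)$ with a valuation that makes each nominal true at exactly one world. We say that $x$ \emph{sees} $y$ if $xRy$. The formula $\Dia\varphi$ is true at $x$ if $x$ sees a world where $\varphi$ is true, and $@_i\varphi$ is true if $\varphi$ is true at the world named by $i$.
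\end{definition}

We often write $i$ for the world named by $i$. A formula is \emph{valid} on a frame if it is true at all worlds under all valuations. A formula keeps its truth value under bounded morphisms that respect its variables and nominals, and in generated submodels that contain the worlds it names.

The classes of strict partial orders, unbounded (that is, serial) strict partial orders, partial orders, strict total orders, and total orders are denoted by $\SPO$, $\USPO$, $\PO$, $\STO$, and $\TO$. Worlds see upwards.

\begin{definition}
For a class $\cls$ of frames and a pure formula $\theta$, let $\cls(\theta)$ be the class of frames in $\cls$ on which $\theta$ is valid. Let $\Sat(\cls)$ be the set of formulas that are true at some world of some model on a frame in $\cls$.
\end{definition}

\begin{theorem}[\cite{Bla,Nis}]
\label{thm:base}
$\Sat(\SPO)$ and $\Sat(\PO)$ are decidable.
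\end{theorem}

For each of our five classes, $\cls(\theta)$ is defined by a first-order sentence, by the standard translation. Hence $\Sat(\cls(\theta))$ is in $\Pi^0_1$. If it is undecidable, then no tableau calculus with effective rules and an effective loop check is sound, complete, and terminating for $\cls(\theta)$.

\subsection{Tilings}

A \emph{tile system} is a finite non-empty set $T$ with two relations $\Hor,\Ver\subseteq T^2$. A \emph{tiling} is a map $f\colon\mathbb{N}^2\to T$ such that $(f(s,r),f(s+1,r))\in\Hor$ and $(f(s,r),f(s,r+1))\in\Ver$ for all $s,r$. It \emph{extends} a word $w=\tau_0\cdots\tau_N$ if $f(s,0)=\tau_s$ for all $s\le N$.

The following standard fact is obtained by letting the rows encode the successive configurations of a universal Turing machine, with no tiles for the halting state (see \cite{BGG} for such encodings).

\begin{theorem}
\label{thm:tile}
There is a tile system for which the set of words extended by some tiling is $\Pi^0_1$-complete.
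\end{theorem}

We fix this system. Whenever an integer is used in place of an element of $\mathbb{Z}_3$, it is read modulo $3$.

\begin{definition}
For $k\in\mathbb{Z}_3$, let $\Delta_k=T\times\{k\}\times\mathbb{Z}_3$, and let $\Delta=\Delta_0\cup\Delta_1\cup\Delta_2$. A pair $(c,c')\in\Delta^2$ with $c=(\tau,k,l)$ is a \emph{clash} if either
\begin{itemize}
\item $c'=(\tau',k+1,l)$ and $(\tau,\tau')\notin\Hor$, or
\item $c'=(\tau',k,l+1)$ and $(\tau,\tau')\notin\Ver$.
\end{itemize}
For $f\colon\mathbb{N}^2\to T$, let $c_f(s,r)=(f(s,r),s,r)\in\Delta$.
\end{definition}

The next lemma is immediate from the definition.

\begin{lemma}
\label{lem:square}
A map $f$ is a tiling if and only if, for all $s$ and $r$, there is no clash among $c_f(s,r)$, $c_f(s+1,r)$, $c_f(s,r+1)$, and $c_f(s+1,r+1)$.
\end{lemma}

\section{An Undecidable Axiom for Strict Partial Order}
\label{sec:spo}

In this section, all frames are strict partial orders $(W,<)$. The chain $x_0<\cdots<x_h$ has \emph{length} $h$. For $x\le y$, the \emph{distance} $\delta(x,y)\in\mathbb{N}\cup\{\infty\}$ is the supremum of the lengths of the finite chains from $x$ to $y$. A lower bound or an equation for $\delta(x,y)$ includes the assertion $x\le y$. If $k\le\delta(x,y)<\infty$, then a longest chain from $x$ to $y$ contains a world $z$ with $\delta(z,y)=k$.

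\subsection{Definition}

The only nominal of the axiom is $j$. For $k\ge1$, define
\begin{align*}
E_k &= \Dia^k j\land\neg\Dia^{k+1}j,\\
M_k &= \Dia^{k+2}j\land\Box\bigl(\Dia^{k+1}j\to(\Dia^{k+2}j\land\Dia E_k)\bigr).
\end{align*}
If $j$ names $y$, then $E_k$ is true at $x$ exactly when $\delta(x,y)=k$.

\begin{lemma}
\label{lem:M}
Let $j$ name $y$.
\begin{enumerate}[(a)]
\item $x\models M_k$ if and only if $\delta(x,y)=\infty$ and every $z>x$ with $\delta(z,y)>k$ satisfies both $\delta(z,y)=\infty$ and $z\models\Dia E_k$. In this case, $k$ is the largest finite distance to $y$ from a world above $x$.
\item If $x\le x'$, $x\models M_k$, and $x'\models M_{k'}$, then $k=k'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose $x\models M_k$. The set of $z>x$ with $\delta(z,y)>k$ is non-empty, and each member satisfies $\Dia E_k$ and sees another member. So $x$ and all these members are at infinite distance from $y$. This gives the condition and the last claim. The converse is immediate.

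(b) The last claim of (a) gives $k'\le k$ and settles the case $x=x'$. If $x<x'$, then $x'\models\Dia E_k$ by (a), so $k\le k'$.
\end{proof}

\begin{example}
Take a chain of $k$ worlds immediately below $y$, and put a copy of $\mathbb{Q}$ below it. Then $M_k$ is true throughout this copy.
\end{example}

Let $\Gamma=\{a_k,b_k\mid k\in\mathbb{Z}_3\}$ consist of six new symbols. The elements of $C=\Gamma\cup\Delta$ are called \emph{colors}. Assign distinct positive multiples $\ell(c)$ of $4$ to the colors, and let $m=4+\max_c\ell(c)$. For $X\subseteq C$, $c\in C$, and $d\in\{1,2,3\}$, define
\begin{align*}
I_d(X) &= \bigwedge_{c\in X}\Dia M_{\ell(c)+d}\land\bigwedge_{c\in C\setminus X}\neg\Dia M_{\ell(c)+d},\\
A_d(c) &= \Dia\bigl(I_d(\{c\})\land\Dia E_m\bigr).
\end{align*}

\begin{definition}
The axiom $\alpha$ is the conjunction of the following formulas, for all $k\in\mathbb{Z}_3$ and all clashes $(c,c')$:
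\begin{align}
I_1(\Gamma) &\to A_1(a_0)\lor A_1(a_1)\lor A_1(a_2), \tag{A1}\\
I_2(\Gamma) &\to (A_2(a_k)\to A_2(b_k)), \tag{A2}\\
I_1(\Delta_k) &\to \textstyle\bigvee_{\tau\in T,\ l\in\mathbb{Z}_3}A_1((\tau,k,l)), \tag{A3}\\
I_3(\Delta_k\cup\Delta_{k+1}) &\to \neg(A_3(c)\land A_3(c')). \tag{A4}
\end{align}
\end{definition}

The first two lines will generate the axes. The third will choose a tile for each cell, and the fourth will compare neighboring cells.

\begin{lemma}
\label{lem:vacuous}
If a model has at most one $k$ such that $M_k$ is true somewhere, then $\alpha$ is true throughout the model. In particular, $\alpha$ is valid on every strict total order and on every strict partial order in which all distances are finite.
\end{lemma}
\begin{proof}
Each antecedent in (A1)--(A4) implies $\Dia M_k$ for at least two values of $k$. The second claim follows from Lemma \ref{lem:M}.
\end{proof}

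\subsection{Forcing an Axis}

We now turn to the input formula, which will not contain $j$. Take a nominal $n$ and variables $q_0,q_1,q_2$ and $g_c$ for $c\in C$. We use the abbreviations
\begin{align*}
q &= q_0\lor q_1\lor q_2, &
I(X) &= \bigwedge_{c\in X}\Dia g_c\land\bigwedge_{c\in C\setminus X}\neg\Dia g_c,\\
\bdia\psi &= \Dia(\neg n\land\psi), &
\rho &= I(\emptyset)\land\Dia^m q.
\end{align*}
A world satisfying $q$ is a \emph{tip}.

\begin{definition}
The \emph{layer formula} $\lambda$ is the conjunction of the following formulas, for all $c\in C$ and all distinct $k,l\in\mathbb{Z}_3$:
\begin{align}
&\Box\bigl(g_c\to(\Dia g_c\land\Dia(\neg g_c\land\Dia^{\ell(c)}n))\bigr), \tag{L1}\\
&\Box\bigl(g_c\to\Box(\neg g_c\to(\neg\Dia^{\ell(c)+1}n\land\neg\bdia^{\ell(c)+3}q))\bigr), \tag{L2}\\
&\Box\bigl(I(\emptyset)\to\neg\Dia^{m+3}q\bigr), \tag{L3}\\
&\Dia I(\Gamma), \tag{L4}\\
&\Box\bigl(I(\{b_k\})\to\Box(\rho\to\neg\Dia q_l)\bigr), \tag{L5}\\
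&\Box\bigl(n\to(\neg\Dia^4q\land\Box(\Dia\Dia q_k\to\Dia q_{k+1}))\bigr). \tag{L6}
\end{align}
\end{definition}

In the rest of this subsection, $\lambda$ is true at a world $o$ of some model. By (L4) and (L1), we have $o<n$.

\begin{definition}
Let $n\le y\le t$ for some tip $t$. The \emph{depth} of $y$ is $\delta(n,y)$, which is at most $3$ by (L6). We call $y$ an \emph{observer} if its depth is different from $1$ or it lies strictly below a tip.

For $x\ge o$ and an observer $y$, a color $c$ is \emph{active at $(x,y)$} if there are worlds $x<x'<z<y$ such that $x'\models I(\{c\})$ and $\delta(z,y)=m$. Such a world $z$ is a \emph{witness}.
\end{definition}

The following lemma shows that pure formulas can read the variables $g_c$ when $j$ names an observer. It does not assume that $\alpha$ is valid.

\begin{lemma}
\label{lem:read}
Let $j$ name an observer $y$ of depth $d$, and let $x\ge o$.
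\begin{enumerate}[(a)]
\item For $X\ne\emptyset$ and $e\in\{1,2,3\}$, we have $x\models I_e(X)$ if and only if $e=d$ and $x\models I(X)$.
\item If $d\ge1$, then $x\models A_d(c)$ if and only if $c$ is active at $(x,y)$.
\item Every witness satisfies $\rho$.
\item If $c$ is active at $(x,y)$, then it is active at $(x_0,y_0)$ for every $x_0$ with $o\le x_0\le x$ and every observer $y_0\ge y$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that every $g_c$-world above $o$ satisfies $M_{\ell+d}$, where $\ell=\ell(c)$. By (L1), such a world begins an infinite ascending chain of $g_c$-worlds below $n$. Thus its distance to $y$ is infinite.

Let $z$ be a $\neg g_c$-world above it, and consider a chain of length $h$ from $z$ to $y$. If the chain contains $n$, then $h\le\ell+d$, because $z\models\neg\Dia^{\ell+1}n$. Otherwise $d\ge1$. Since $y$ is equal to or below a tip, $z\models\neg\bdia^{\ell+3}q$ gives $h\le\ell+2$. If $d=1$, we can append a tip to the chain, so $h\le\ell+1$. In all cases,
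\[
h\le\ell+d.
\]
On the other hand, by (L1), each $g_c$-world above $o$ sees a $\neg g_c$-world $z$ with $\delta(z,y)\ge\ell+d$. So it satisfies $\Dia E_{\ell+d}$. The claim now follows from Lemma \ref{lem:M}(a).

Conversely, let a world above $o$ satisfy $M_k$. It is at infinite distance from $y$, so it satisfies $\Dia^{m+3}q$. By (L3), it sees a $g_c$-world for some $c$, and Lemma \ref{lem:M}(b) gives $k=\ell(c)+d$. Therefore
\[
x\models\Dia M_k\iff k=\ell(c)+d\text{ for some $c$ with }x\models\Dia g_c.
\]
The numbers $\ell(c)$ are distinct multiples of $4$, so (a) follows. Then (b) follows from (a).

A witness $z$ is at finite distance from $y$, so it sees no $g_c$-world for any $c$. It also satisfies $\Dia^mq$, which proves (c). For (d), note that $\delta(z,y_0)$ is at least $m$ and is finite by (c) and (L3). Hence some $z_0\ge z$ has $\delta(z_0,y_0)=m$.
\end{proof}

A \emph{$k$-flag} is a triple $(u,v,t)$ such that $n<u<v<t$ and $t\models q_k$. By (L6), its members are observers of depths $1$, $2$, and $3$, and $u$ sees a $q_{k+1}$-world. The next lemma supplies a flag \emph{below} that world, although the language has no past operator.

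\begin{lemma}
\label{lem:step}
Suppose that $\alpha$ is valid on the frame. If $(u,v,t)$ is a $k$-flag and $t^+>u$ satisfies $q_{k+1}$, then there is a $(k+1)$-flag of the form $(u^+,v^+,t^+)$.
\end{lemma}
\begin{proof}
By (L4), take $x>o$ with $x\models I(\Gamma)$. We evaluate $\alpha$ at $x$ for several values of $j$ and apply Lemma \ref{lem:read}.

By (A1), some $a_l$ is active at $(x,u)$, and hence at $(x,v)$. By (A2), the color $b_l$ is active at $(x,v)$. Its witness satisfies $\rho$ and sees $t$, so (L5) gives $l=k$.

The world $t^+$ is an observer of depth $2$ or $3$. Since $u<t^+$, the color $a_k$ is active at $(x,t^+)$. If the depth were $2$, then (A2) would make $b_k$ active at $(x,t^+)$. Its witness would see the $q_{k+1}$-world $t^+$, contrary to (L5). Thus $\delta(n,t^+)=3$, and a longest chain from $n$ to $t^+$ gives the flag.
\end{proof}

\subsection{From Models to Tilings}

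We use two layers, one for the columns and one for the rows. Let $\lambda'$ be the copy of $\lambda$ with a new nominal $n'$ and new variables $q'_k$ and $g'_c$, and define $I'$ and $\rho'$ accordingly. The preceding lemmas apply to each layer, with the same axiom $\alpha$.

\begin{definition}
For $w=\tau_0\cdots\tau_N$, take new variables $p_0,\dots,p_N,p'$. Let $\varphi_w$ be the conjunction of $\lambda$, $\lambda'$, and the following formulas, for all $k\in\mathbb{Z}_3$ and $c=(\tau,k,l)\in\Delta$:
\begin{align}
&\Box(n\to\Dia^3(q_0\land p_0))\land\Box(n'\to\Dia^3(q'_0\land p')), \tag{W1}\\
&\Box\bigl(n\to\Box(\Dia\Dia p_s\to\Dia(q_{s+1}\land p_{s+1}))\bigr)\quad(s<N), \tag{W2}\\
&\Box(q_k\to I'(\Delta_k))\land\Box\bigl(n\to\Box(\Dia\Dia q_k\to I'(\Delta_k\cup\Delta_{k+1}))\bigr), \tag{W3}\\
&\Box\bigl(I'(\{c\})\to\Box(\rho'\to\neg\Dia q'_{l+2})\bigr), \tag{W4}\\
&\Box\bigl(p_s\to\Box(I'(\{c\})\to\Box(\rho'\to\neg\Dia p'))\bigr)\quad(s\le N,\ \tau\ne\tau_s). \tag{W5}
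\end{align}
\end{definition}

\begin{lemma}
\label{lem:totiling}
If $\varphi_w\in\Sat(\SPO(\alpha))$, then some tiling extends $w$.
\end{lemma}
\begin{proof}
Start from (W1) and apply Lemma \ref{lem:step} repeatedly, choosing the next tip by (W2) for $s<N$ and by (L6) afterwards. We obtain $s$-flags $(u_s,v_s,t_s)$ for all $s\in\mathbb{N}$ such that $u_s<t_{s+1}$, and $t_s\models p_s$ for $s\le N$. In the same way, the primed layer has $r$-flags $(u'_r,v'_r,t'_r)$ such that $u'_r<t'_{r+1}$ and $t'_0\models p'$. From now on, observers and activity refer to the primed layer.

By (W3), we have $t_s\models I'(\Delta_s)$. Let $j$ name $u'_r$. By (A3) and Lemma \ref{lem:read}, some color $(\tau,s,l)$ is active at $(t_s,u'_r)$. Choose one and put $f(s,r)=\tau$. Its witness satisfies $\rho'$ and sees both $t'_r$ and $t'_{r+1}$. By (W4), $l+2$ is congruent to neither $r$ nor $r+1$, so $l\equiv r$. Thus $c_f(s,r)$ is active at $(t_s,u'_r)$. If $r=0$ and $s\le N$, the witness sees $t'_0$, and (W5) gives $f(s,0)=\tau_s$.

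Now fix $s$ and $r$. The world $u_s$ is below $t_s$ and $t_{s+1}$, and $t'_{r+1}$ is above $u'_r$ and $u'_{r+1}$. By Lemma \ref{lem:read}(d), all four colors of Lemma \ref{lem:square} are active at $(u_s,t'_{r+1})$. Moreover, $u_s\models I'(\Delta_s\cup\Delta_{s+1})$ by (W3), and $t'_{r+1}$ has depth $3$. Hence (A4) excludes a clash among them, and $f$ is a tiling.
\end{proof}

\subsection{From Tilings to Models}

Let $f$ be a tiling that extends $w$. We build a frame from single worlds, finite chains, and \emph{blocks}, where a block is a copy of $(\mathbb{Q},<)$. All these parts are disjoint. Putting one part below another means putting all its worlds below all worlds of the other.

\begin{definition}
A \emph{layer over} $X$, where $\Gamma\subseteq X\subseteq C$, has the following parts.
\begin{enumerate}[1.]
\item A world $n$ and \emph{axis worlds} $u_s,v_s,t_s$ for $s\in\mathbb{N}$, with
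\[
n<u_s<v_s<t_s\qquad\text{and}\qquad u_s<t_{s+1}.
\]
\item For each $c\in X$, a block $G_c$ and a chain of $\ell(c)$ worlds, called a \emph{ruler}, which is above $G_c$ and below $n$.
\item \emph{Ports}. A port is a block with a color $c\in X$ and a possibly empty set of axis worlds, its \emph{targets}. It is put below $G_c$. For each target there is a separate chain of $m$ worlds, called a \emph{rail}, which is above the port and below the target.

For each $k\in\mathbb{Z}_3$, the layer has a port of color $a_k$ with the targets $u_s$ for $s\equiv k$, and a port of color $b_k$ with the targets $v_s$ for $s\equiv k$.
\item A world $z$ below these six ports.
\end{enumerate}
The variable $g_c$ is true exactly on $G_c$, and nowhere if $c\notin X$. The variable $q_k$ is true exactly at the worlds $t_s$ with $s\equiv k$.
\end{definition}

\begin{definition}
The model $\mathcal{M}_f$ has a lower layer over $\Gamma$ and an upper layer over $C$. We use primed symbols for the upper layer.

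For each $s\in\mathbb{N}$ and $c\in\Delta_s$, add to the upper layer a port $P(s,c)$ of color $c$ with the targets $\{u'_r\mid c_f(s,r)=c\}$, together with its rails. Put $t_s$ below $P(s,c)$. Finally, add a least world $o$ and a block above all other worlds, and take the transitive closure. The variable $p_s$ is true only at $t_s$, and $p'$ only at $t'_0$.
\end{definition}

The relations between the parts have no cycle, and the top block has no greatest element. So the frame of $\mathcal{M}_f$ is in $\USPO$.

\begin{lemma}
\label{lem:true}
$\mathcal{M}_f,o\models\varphi_w$.
\end{lemma}
\begin{proof}
Consider either layer, with its own variables. From the ruler for $c$, the longest chain to $n$ has length $\ell(c)$, the longest chain to a tip has length $\ell(c)+3<m$, and a chain to a tip that avoids $n$ has length at most $\ell(c)+2$. This gives (L1) and (L2).

A world that satisfies $I(\emptyset)$ and sees a tip is $n$, an axis world, or a world of a ruler or rail. Its distance to any tip is at most $m+2$. Hence (L3) holds, and $\rho$ is true only on rails. The world $z$ witnesses (L4).

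The formula $I(\{c\})$ is true exactly on $G_c$ and on the ports of color $c$. The only tip of the layer above $v_s$ is $t_s$, and those above $u_s$ are $t_s$ and $t_{s+1}$. So the choice of targets gives (L5) and (W4). It also gives (W5), because a rail of $P(s,c)$ sees $t'_0$ only if $c=c_f(s,0)$.

Lastly, $\delta(n,t_s)=3$ for all $s$. Above $n$, the formula $\Dia\Dia q_k$ is true exactly at the $u_s$ with $s\equiv k$, and in the lower layer $\Dia\Dia p_s$ is true above $n$ only at $u_s$. Since $t_s$ is below $G'_c$ exactly for $c\in\Delta_s$, we obtain (L6) and (W1)--(W3).
\end{proof}

\begin{lemma}
\label{lem:valid}
The axiom $\alpha$ is valid on the frame of $\mathcal{M}_f$.
\end{lemma}
\begin{proof}
Let $j$ name $y$. We show that $\alpha$ is true at every world $x$.

Suppose that $y$ is $o$, $z$, or $z'$. Then all distances to $y$ are finite. Suppose next that $y$ is in a block. Then every world below $y$ is at infinite distance from it. In both cases no $M_k$ is true anywhere, and Lemma \ref{lem:vacuous} applies.

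Suppose that $y$ is on a ruler or rail, with exactly $e$ worlds of that chain below it. Every other world below $y$ is in or below the block under the chain. So it is at infinite distance from $y$ and sees all these $e$ worlds. By Lemma \ref{lem:M}(a), $M_k$ can be true only for $k=e$, and Lemma \ref{lem:vacuous} applies again.

Every remaining $y$ is an observer of one of the layers. By Lemma \ref{lem:true}, we may use Lemma \ref{lem:read} for that layer. If $y$ is $n$ or $n'$, then its depth is $0$ and all antecedents of $\alpha$ are false.

So let $y$ be an axis world. A world at distance exactly $m$ from $y$ lies on a rail of its layer, and a rail of that layer contains such a world if and only if its target is $\le y$. Therefore $c$ is active at $(x,y)$ if and only if $x$ sees a world of a port of that layer which has color $c$ and a target $\le y$. By Lemma \ref{lem:read}(a), only the following cases need to be checked.
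\begin{description}
\item[(A1), (A2)] The antecedents can hold only at $o$ and $z$ if $y$ is in the lower layer, and only at $z'$ if $y$ is in the upper layer. At these worlds, the only active color is $a_s$ when $y$ is $u_s$ or $u'_s$. The active colors are exactly $a_s$ and $b_s$ when $y$ is $v_s$ or $v'_s$. So both formulas hold.
\item[(A3), (A4)] The antecedents can hold only if $y$ is in the upper layer. A world of the upper layer sees $G'_c$ for at most one $c\in\Delta$, and a world $\le n$ sees $G'_c$ for all $c\in\Delta$. Hence $x$ is an axis or rail world of the lower layer, and the set of lower tips $\ge x$ is $\{t_s\}$ or $\{t_s,t_{s+1}\}$ for some $s$.

The antecedent of (A3) requires the first alternative and $y=u'_r$ for some $r$. Then $c_f(s,r)$ is active. The antecedent of (A4) requires the second alternative and $y=t'_r$ for some $r$. Then each active color is $c_f(s_0,r_0)$ with $s_0\in\{s,s+1\}$ and $r_0\in\{r-1,r\}\cap\mathbb{N}$. By Lemma \ref{lem:square}, there is no clash. \qedhere
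\end{description}
\end{proof}

\subsection{Undecidability}

It remains to check that the nominal in the axiom is needed.

\begin{lemma}
\label{lem:zero}
If a pure formula $\theta$ has no nominals, then $\Sat(\SPO(\theta))$ is decidable.
\end{lemma}
\begin{proof}
Given $\varphi$, let $S$ consist of its nominals and a new nominal $i_0$. Then $\varphi\in\Sat(\SPO(\theta))$ if and only if
\[
i_0\land\varphi\land\bigwedge_{i\in S}@_i(\theta\land\Box\theta)\in\Sat(\SPO).
\]
For the direction from right to left, take the submodel generated by the worlds named in $S$. Now apply Theorem \ref{thm:base}.
\end{proof}

\begin{theorem}
\label{thm:spo}
The pure axiom $\alpha$ has one nominal, does not contain $@$, and has the following properties.
\begin{enumerate}[(a)]
\item $\Sat(\SPO(\alpha))$ is $\Pi^0_1$-complete, even for inputs with two nominals and without $@$.
\item $\alpha$ is valid on all finite strict partial orders and all strict total orders.
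\item $\Sat(\SPO(\alpha))$ and $\Sat(\SPO)$ contain the same nominal-free formulas.
\end{enumerate}
No pure axiom with fewer nominals gives undecidability over $\SPO$.
\end{theorem}
\begin{proof}
The map $w\mapsto\varphi_w$ is computable, so (a) follows from Theorem \ref{thm:tile} and Lemmas \ref{lem:totiling}, \ref{lem:true}, and \ref{lem:valid}. Lemma \ref{lem:vacuous} gives (b).

For (c), let a nominal-free formula be true at $x$. Order the finite ascending sequences that start at $x$ by proper extension. Taking the last element is a bounded morphism, so the formula is satisfiable on this frame. All its distances are finite, so it validates $\alpha$. The final claim is Lemma \ref{lem:zero}.
\end{proof}

\section{For Unbounded Strict Partial Order}
\label{sec:uspo}

The reduction never refers to maximal worlds, so the same axiom works in the presence of seriality.

\begin{theorem}
\label{thm:uspo}
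$\Sat(\USPO(\alpha))$ is $\Pi^0_1$-complete, even for inputs with two nominals and without $@$. It contains the same nominal-free formulas as $\Sat(\USPO)$. If a pure formula $\theta$ has no nominals, then $\Sat(\USPO(\theta))$ is decidable.
\end{theorem}
\begin{proof}
Lemma \ref{lem:totiling} covers every frame in $\USPO(\alpha)$, and the frame of $\mathcal{M}_f$ is in this class. The unraveling in the proof of Theorem \ref{thm:spo}(c) preserves seriality. Finally, $\USPO(\theta)=\SPO(\theta\land\Dia\top)$, so Lemma \ref{lem:zero} applies.
\end{proof}

\section{For Partial Order}
\label{sec:po}

In this section, the accessibility relation is a partial order $\le$. Now $\Dia\Dia j$ is equivalent to $\Dia j$, so the distance formulas are no longer available.

\subsection{One Nominal}

\begin{lemma}
\label{lem:poone}
If a pure formula $\theta$ has at most one nominal, then $\Sat(\PO(\theta))$ is decidable.
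\end{lemma}
\begin{proof}
Write $\theta=\theta(j)$. Let $\mathcal{K}$ be the reflexive chain $0\le1\le2$ in which $j$ names $1$. Suppose that $j$ names a non-maximal world $y$ of a partial order. Then we get a bounded morphism into $\mathcal{K}$ by sending the worlds strictly below $y$ to $0$, the world $y$ to $1$, and all others to $2$. It is surjective if $y$ is not minimal.

Given an input $\varphi$, let $S$ consist of its nominals and a new nominal $i_0$.

\emph{Case 1: $\theta$ is true throughout $\mathcal{K}$.} Then $\theta$ can fail only when $j$ names a maximal world. We claim that $\varphi\in\Sat(\PO(\theta))$ if and only if
\[
i_0\land\varphi\land\bigwedge_{i,i'\in S}@_i\Box\theta(i')\in\Sat(\PO).
\]
The direction from left to right is clear. For the converse, take the submodel generated by the worlds named in $S$. Each $\theta(i')$ is true throughout it. Replace every maximal world that is not named in $S$ by an ascending $\omega$-chain of copies. Collapsing the chains is a bounded morphism, so $\varphi$ and the formulas $\theta(i')$ are preserved. All maximal worlds are now named in $S$, and hence $\theta$ is valid. This proves the claim, and Theorem \ref{thm:base} gives decidability.

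\emph{Case 2: $\theta$ fails somewhere in $\mathcal{K}$.} Then no frame in $\PO(\theta)$ has a chain of three worlds. In an order without such chains, the truth value of $\theta$ at $x$, when $j$ names $y$, depends only on the following data:
\begin{itemize}
\item whether $y$ is maximal;
\item which of $x=y$, $x<y$, and $x\not\le y$ holds;
\item if $x<y$, whether $x$ has a proper successor other than $y$.
\end{itemize}
Indeed, take the submodel generated by $x$ and $y$ and identify all its worlds that are not $\le y$. The result is a bounded morphic image determined by these data.

Now let $i_0\land\varphi$ be true in a model on a frame in $\PO(\theta)$. Keep the worlds named in $S$. For each of them, also keep a witness for every true subformula $\Dia\psi$ of $\varphi$, and keep two proper successors, or all of them if there are fewer. The kept worlds that are not named in $S$ are maximal. So $\varphi$ remains true in the induced submodel. The data above are unchanged for every pair of kept worlds, so $\theta$ remains valid. The submodel has at most $|S|(|\varphi|+3)$ worlds, and exhaustive search decides satisfiability.
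\end{proof}

\subsection{Two Nominals}

A second nominal $i$, placed at a maximal world, lets the axiom distinguish sorts of worlds. Define
\begin{gather*}
L_0=i,\qquad L_1=\neg\Dia i,\qquad L_2=\Dia L_0\land\neg L_0\land\neg\Dia L_1,\\
L_h=\Dia L_{h-2}\land\Dia L_{h-3}\land\neg\Dia L_{h-1}\quad(h\ge3).
\end{gather*}
The \emph{ladder} is the partial order on $\mathbb{N}$ in which $h$ sees itself and the numbers $0,\dots,h-2$. If $i$ names $0$, then an induction shows that $L_h$ is true exactly at $h$.

We list the \emph{sorts} in the order
\[
\st'_0,\st'_1,\st'_2,\ \su'_0,\su'_1,\su'_2,\ \sn',\ *,\ \text{the elements of }\Delta,\ \st_0,\st_1,\st_2,\ \su_0,\su_1,\su_2,\ \sn.
\]
If $\sigma$ is the $e$-th sort, counting from $1$, we write $[\sigma]$ for $L_{2e}$. Each $[\sigma]$ implies $\Dia i$.

\begin{definition}
The axiom $\beta$ is $\Dia(i\land\Box i)\to\beta_0$. Here $\beta_0$ is the conjunction of the following formulas, for all $k,l\in\mathbb{Z}_3$ and all clashes $(c,c')$:
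\begin{align}
&[\sn]\land\Dia(j\land[\st_k])\to\Dia([\su_k]\land\Dia j), \tag{B1}\\
&[\sn']\land\Dia(j\land[\st'_k])\to\Dia([\su'_k]\land\Dia j), \tag{B2}\\
&[\st_k]\land\Dia(j\land[\su'_l])\to\textstyle\bigvee_{\tau\in T}\Dia([(\tau,k,l)]\land\Dia j), \tag{B3}\\
&[\su_k]\land\Dia(j\land[\st'_l])\land\Dia([c]\land\Dia j)\land\Dia([c']\land\Dia j)\to\Dia([*]\land\Dia j). \tag{B4}
\end{align}
\end{definition}

\begin{definition}
For $w=\tau_0\cdots\tau_N$, the formula $\psi_w$ has the nominals $i,n'$ and the variables $g,p_0,\dots,p_N,p'$. It is the conjunction of the following formulas, for all $k,l\in\mathbb{Z}_3$:
\begin{align}
&[\sn]\land\Dia(i\land\Box i)\land\Dia(g\land[\st_0]\land p_0)\land\Box([*]\to\neg\Dia g), \tag{P1}\\
&\Box\bigl([\su_k]\land\Dia g\to\Dia(g\land[\st_{k+1}])\bigr)\land\Box\bigl([\su'_k]\land\Dia g\to\Dia(g\land[\st'_{k+1}])\bigr), \tag{P2}\\
&\Box(g\land[\st_k]\to\Dia n')\land\Box\bigl(n'\to[\sn']\land\Dia(g\land[\st'_0]\land p')\bigr), \tag{P3}\\
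&\Box\bigl([\su_s]\land\Dia p_s\to\Dia(g\land[\st_{s+1}]\land p_{s+1})\bigr)\quad(s<N), \tag{P4}\\
&\Box\bigl(p_s\to\Box([(\tau,k,l)]\to\neg\Dia p')\bigr)\quad(s\le N,\ \tau\ne\tau_s). \tag{P5}
\end{align}
\end{definition}

\begin{lemma}
\label{lem:potwo}
$\psi_w\in\Sat(\PO(\beta))$ if and only if some tiling extends $w$.
\end{lemma}
\begin{proof}
Suppose that $\psi_w$ is true at $o$ and that the frame validates $\beta$. We keep the value of $i$ and vary that of $j$. By (P1), the world $i$ is maximal. So $\beta_0$ is true at every world that satisfies some $[\sigma]$.

Start from (P1) and alternate (B1) at $o$ with (P4) or (P2). We obtain worlds $t_s\models g\land[\st_s]$ and $u_s\models[\su_s]$ such that $o\le u_s\le t_s,t_{s+1}$, and $t_s\models p_s$ for $s\le N$. By (P3), every $t_s$ sees $n'$. Likewise, (P3), (B2) at $n'$, and (P2) give worlds $t'_r\models g\land[\st'_r]$ and $u'_r\models[\su'_r]$ such that $n'\le u'_r\le t'_r,t'_{r+1}$ and $t'_0\models p'$.

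By (B3), we can choose $f(s,r)$ so that some world between $t_s$ and $u'_r$ satisfies $[c_f(s,r)]$. By (P5), we have $f(s,0)=\tau_s$ for $s\le N$. Each of the four colors of Lemma \ref{lem:square} occurs between $u_s$ and $t'_{r+1}$. When $j$ names $t'_{r+1}$, the consequent of (B4) is false at $u_s$, by (P1). So there is no clash among these colors, and $f$ is a tiling.

Conversely, let a tiling $f$ extend $w$. Take \emph{main worlds}
\[
o,\ u_s,\ t_s,\ x_{s,r},\ n',\ u'_r,\ t'_r\qquad(s,r\in\mathbb{N})
\]
of the sorts $\sn$, $\su_s$, $\st_s$, $c_f(s,r)$, $\sn'$, $\su'_r$, $\st'_r$, respectively. Their order is generated by
\[
o<u_s<t_s,t_{s+1},\qquad t_s<n'<u'_r<t'_r,t'_{r+1},\qquad t_s<x_{s,r}<u'_r.
\]
Add the ladder, and let each main world of the $e$-th sort see the ladder worlds $0,\dots,2e-2$. Then replace the ladder world $1$ by an ascending $\omega$-chain. The result is a partial order whose only maximal world is $0$. Let $i$ name $0$.

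Going up among the main worlds always leads to an earlier sort. Hence sending the main worlds of the $e$-th sort to $2e$ and collapsing the $\omega$-chain is a bounded morphism onto the ladder. So $[\sigma]$ is true exactly at the main worlds of sort $\sigma$ and at one ladder world. Make $g$ true exactly at the main worlds, $p_s$ only at $t_s$, and $p'$ only at $t'_0$. Since only main worlds see main worlds, (P1)--(P5) hold at $o$ by the displayed relations.

It remains to check $\beta$. Its antecedent is false everywhere unless $i$ names $0$. So let $i$ name $0$, let $j$ name $y$, and suppose that the antecedent of one of (B1)--(B4) is true at $x$. The consequent asks for a world between $x$ and $y$ whose sort lies strictly between theirs in the list. If $y$ is a ladder world, then the ladder world of that sort serves.

If $y$ is a main world, then so is every world below it. The witnesses for (B1), (B2), and (B3) are $u_s$, $u'_r$, and $x_{s,r}$. In (B4), we have $x=u_s$ and $y=t'_r$ for some $s$ and $r$. The worlds $x_{s_0,r_0}$ between them have $s_0\in\{s,s+1\}$ and $r_0\in\{r-1,r\}$. By Lemma \ref{lem:square}, the antecedent of (B4) cannot be true.
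\end{proof}

\begin{theorem}
\label{thm:po}
The pure axiom $\beta$ has two nominals, and $\Sat(\PO(\beta))$ is $\Pi^0_1$-complete. This set contains the same nominal-free formulas as $\Sat(\PO)$. No pure axiom with fewer nominals gives undecidability over $\PO$.
\end{theorem}
\begin{proof}
The first claim follows from Theorem \ref{thm:tile} and Lemma \ref{lem:potwo}, and the last is Lemma \ref{lem:poone}. Replacing all maximal worlds of a model by $\omega$-chains preserves nominal-free formulas and makes the antecedent of $\beta$ unsatisfiable. This gives the second claim.
\end{proof}

\section{For Total Order}
\label{sec:to}

The last two rows of the table are a direct consequence of Rabin's theorem that the monadic second-order theory of countable linear orders is decidable \cite{Rab}.

\begin{theorem}
\label{thm:to}
For every pure formula $\theta$, both $\Sat(\STO(\theta))$ and $\Sat(\TO(\theta))$ are decidable.
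\end{theorem}
\begin{proof}
The standard translation gives a first-order sentence saying that $\theta$ is valid and that the input formula is true somewhere. It uses the order and finitely many unary predicates, with the nominals of the input quantified existentially. By the L\"owenheim--Skolem theorem, it has a linearly ordered model if and only if it has a countable one. After quantifying the predicates existentially, we can decide this by Rabin's theorem.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:end}

We have determined, for each of the five classes treated in \cite{Nis}, how many nominals a pure axiom needs to destroy decidability. No effective refinement of loop checking and bulldozing can cover all one-nominal axioms over strict partial orders, with or without seriality. This remains so for axioms that hold on all finite and all total strict orders. Over partial orders, the same obstruction first appears with two nominals.

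Our axioms contain $\Dia$ in negation normal form, so they do not bear on the extension to $\Dia$-free axioms suggested in \cite{Nis}. They are also long, because they describe a universal tile system. It would be interesting to know the least modal depth of an undecidable one-nominal axiom.

Another question concerns the input formulas. Our reduction uses two nominals in the input, one for each axis. We do not know whether a one-nominal axiom can make satisfiability over unbounded strict partial orders undecidable when the input also has only one nominal.

\begin{thebibliography}{99}

\bibitem{BtC}
N.~Bezhanishvili and B.~ten Cate.
Transfer results for hybrid logic. Part I: the case without satisfaction operators.
\emph{Journal of Logic and Computation}, 16(2):177--197, 2006.

\bibitem{Bla}
P.~Blackburn.
Nominal tense logic.
\emph{Notre Dame Journal of Formal Logic}, 34(1):56--83, 1993.

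\bibitem{BB}
T.~Bolander and P.~Blackburn.
Terminating tableau calculi for hybrid logics extending K.
\emph{Electronic Notes in Theoretical Computer Science}, 231:21--39, 2009.

\bibitem{BGG}
E.~B\"orger, E.~Gr\"adel, and Y.~Gurevich.
\emph{The Classical Decision Problem}.
Springer, 1997.

\bibitem{CZ95}
A.~Chagrov and M.~Zakharyaschev.
Sahlqvist formulas are not so elementary even above S4.
In \emph{Logic Colloquium '92}. CSLI Publications, 1995.

\bibitem{CZ}
A.~Chagrov and M.~Zakharyaschev.
\emph{Modal Logic}.
Oxford University Press, 1997.

\bibitem{HS}
E.~Hemaspaandra and H.~Schnoor.
A universally defined undecidable unimodal logic.
In \emph{Mathematical Foundations of Computer Science 2011}. Springer, 2011.

\bibitem{Mic}
J.~Michaliszyn.
Decidability of elementary modal logics is undecidable.
arXiv:2611.11199, 2026.

\bibitem{MO}
J.~Michaliszyn and J.~Otop.
Elementary modal logics over transitive structures.
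In \emph{Computer Science Logic 2013}, LIPIcs 23, pages 563--577, 2013.

\bibitem{MOK}
J.~Michaliszyn, J.~Otop, and E.~Kiero\'nski.
On the decidability of elementary modal logics.
\emph{ACM Transactions on Computational Logic}, 17(1), 2015.

\bibitem{MSSW}
M.~Mundhenk, T.~Schneider, T.~Schwentick, and V.~Weber.
Complexity of hybrid logics over transitive frames.
arXiv:0806.4130, 2008.

\bibitem{Nis}
Y.~Nishimura.
Terminating hybrid tableaus for ordered models.
arXiv:2502.20751, 2025.

\bibitem{Rab}
M.~O. Rabin.
Decidability of second-order theories and automata on infinite trees.
\emph{Transactions of the American Mathematical Society}, 141:1--35, 1969.

\end{thebibliography}

\end{document}
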